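\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\indep}{\perp\!\!\!\perp}
\DeclareMathOperator{\id}{id}

\title{Symmetries from Abduction: A Short Proof of the\\ Counterfactual Symmetry Group Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal models that agree on the data can disagree on counterfactuals. Braun, Daoud and Pe\~na determined the extent of this disagreement for invertible mechanisms with covariates: the data-consistent counterfactual maps form a coset of a symmetry group. They then showed that data consistency amounts to one conditional independence. In this work, we prove both theorems at full strength by a single argument of a few lines. First, we use the latent value that a candidate mechanism infers from the observations as the latent variable of a new model. This model reproduces every observation, so no distributions have to be matched. Second, we write the one remaining condition as an equation in a group action, whose solutions form a coset of a stabiliser. We also shorten the proof of their point identification criterion and weaken its hypothesis.
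\end{abstract}

\section{Introduction}

A patient takes one of two drugs, and their blood pressure and heart rate are recorded a month later. What would the readings have been under the other drug? A model with an invertible mechanism answers in two steps. It recovers the patient's latent state from the readings, which is called \emph{abduction} \citep{pearl}, and it passes that state through the mechanism of the other drug. The composition of the two steps is the \emph{counterfactual map}.

Many such maps fit the same data. \citet{braun} describe all of them when covariates are observed that carry information on the latent state but have no direct effect on the outcome. Their main result, the Counterfactual Symmetry Group theorem, says that the map is determined precisely up to the diffeomorphisms that preserve the outcome distribution in almost every covariate stratum. Their Testability theorem recognises the admissible mechanisms by a conditional independence (CI).

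The original proofs are elementary, but they pass between models and distributions several times. The first theorem is proved by two pushforward computations and a check of the group axioms. The second takes four further implications, one of which uses the first theorem and another of which assembles a new model from conditional distributions.

In this work, we reverse the order. The CI criterion can be read off the definitions, and once it is available both theorems follow from one line of algebra. We contribute the following.
\begin{itemize}
\item \textbf{A short proof of the main theorem (Section~\ref{sec:symmetry}, Theorem~\ref{thm:symmetry}).} The whole proof is in Appendices~\ref{app:abduction} and~\ref{app:symmetry}. It uses only the definition of conditional independence and the fact that a stabiliser is a subgroup.
\item \textbf{The two extreme cases (Propositions~\ref{pro:point} and~\ref{pro:none}).} We give a shorter proof that sufficient heterogeneity makes the group trivial, and we allow the strata that witness the heterogeneity to vary from point to point. We also treat the case of no heterogeneity. The two geometric facts that the original proofs cite are proved here.
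\item \textbf{Testability without further work (Section~\ref{sec:testability}, Theorem~\ref{thm:testability}).} The same line of algebra gives the Testability theorem. The accompanying result on rotations is one more statement about a stabiliser (Proposition~\ref{pro:rotation}).
\end{itemize}

\section{Background and Problem Setup}\label{sec:setup}

We work in the setting of \citet{braun}, which we recall here together with the group action used in our proofs.

\paragraph{Notation.}
The law of $X$ is $P_X$, and $g_\#$ is pushforward by $g$. Let $\Gamma = \mathrm{Diff}^1(\R^d)$ be the group of $C^1$ bijections of $\R^d$ with $C^1$ inverse. We write composition as a product.

\paragraph{Problem setup.}
A structural causal model (SCM) has exogenous variables $(U_V,U_A,U)$, which may be dependent. It generates a covariate $V\in\R^{d_V}$ from $U_V$, a treatment $A$ in a finite set $\sA$ from $(V,U_A)$, and an outcome $Y\in\R^d$ from $A$ and the \emph{latent} $U\in\R^d$.

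\begin{assumption}\label{ass}
The true SCM has an \emph{outcome function} $f=(f_a)_{a\in\sA}$ such that
\begin{enumerate}[label=(\roman*),nosep]
\item $Y=f_A(U)$,
\item $U\indep A\mid V$,
\item $f_a\in\Gamma$ for each $a$,
\item $P(A=a\mid V=v)>0$ for each $a$ and $P_V$-a.e.\ $v$ (overlap).
\end{enumerate}
\end{assumption}

We put $\mu_v=P_{U\mid V=v}$, $\nu_{a,v}=P_{Y\mid A=a,V=v}$ and $\nu_a=P_{f_a(U)}$.

\begin{definition}[Data consistency and counterfactual map]
An SCM is \emph{data consistent} if it obeys Assumption~\ref{ass}, with its own latent and outcome function, and gives $(V,A,Y)$ the true law. We call $h\in\Gamma^{\sA}$ data consistent if it is the outcome function of such an SCM. The \emph{counterfactual map} of $h$ from $a$ to $a'$ is $T^h_{a\to a'}=h_{a'}h_a^{-1}$.
\end{definition}

\paragraph{Kernels.}
A \emph{kernel} is a measurable family $\lambda=(\lambda_v)_v$ of distributions on $\R^d$, where families that agree for $P_V$-a.e.\ $v$ are identified. Since $(gk)_\#=g_\#k_\#$, the formula
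\[
(g\cdot\lambda)_v=g_\#\lambda_v
\]
defines an action of $\Gamma$ on kernels. By overlap, $P_{V\mid A=a}$ and $P_V$ have the same null sets. A random vector $Z$ therefore has a well-defined \emph{kernel in arm $a$}, namely $(P_{Z\mid A=a,V=v})_v$, and $Z\indep A\mid V$ says that this kernel is the same in every arm. We write $\kappa_a=(\nu_{a,v})_v$ for the kernel of $Y$ in arm $a$.

\section{Related Work}

\paragraph{Counterfactual identification.}
The theorems and propositions below are due to \citet{braun}, apart from the weaker hypothesis in Proposition~\ref{pro:point}. We know of no other proof of their two theorems. We keep their observation that the CI compares the arms after pulling them back, and their choice of the mechanism $M^{-1}f_a$ to realise a symmetry $M$. Our changes are to construct the alternative model on the original probability space and to derive everything else from the resulting criterion. Earlier, \citet{nasr} used the conditional independence of the abducted latent as a constraint for learning bijective mechanisms. The determinant condition in Proposition~\ref{pro:point} originates in their Theorem~5.3, which differentiates with respect to the treatment.

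\paragraph{Group actions and indeterminacy.}
Describing non-identifiability by measure-preserving maps is an established idea. \citet[Lemma~2.1]{xi} show that two injective generative models agree exactly when the map between their latent spaces transports one latent law to the other. \citet{dance} represent counterfactual transports as cocycles and construct them when the conditional distributions lie in one orbit of a group. Our action on kernels follows this point of view.

\paragraph{Maps that preserve several distributions.}
\citet{shrestha} remove measure-preserving maps in domain translation by matching several conditional distributions. Dividing densities to cancel a Jacobian is used by \citet{botvinick} and by \citet{braun}. The latter also use connectedness and recurrence, which we retain in a condensed form, and then cite the fixed point theorem of \citet{smith}. We prove the case that is needed by the classical chain argument of Smith theory; see \citet[Proposition~2.45]{hatcher} for a closely related statement. For Proposition~\ref{pro:none}, \citet{braun} cite \citet{boothby}, and we write out the standard construction by a divergence-free flow.

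\section{Symmetry Group for Counterfactuals}\label{sec:symmetry}

We begin with the idea. Take any $h\in\Gamma^{\sA}$, however far from the truth, and assign to each patient the latent value $Z=h_A^{-1}(Y)$. Then $h_A(Z)=Y$, so the pair $(h,Z)$ explains every observation exactly. It can fail to be a data-consistent model for only one reason: $Z$ may depend on the treatment within a stratum.

\begin{lemma}[Abduction]\label{lem:abduction}
For $h\in\Gamma^{\sA}$, each of the following conditions implies the other two:
\begin{enumerate}[label=(\alph*),nosep]
\item $h$ is data consistent,
\item $h_A^{-1}(Y)\indep A\mid V$,
\item the kernel $h_a^{-1}\cdot\kappa_a$ is the same for all $a\in\sA$.
\end{enumerate}
\end{lemma}

Condition (c) says that $T^h_{a\to a'}$ sends the point $\kappa_a$ to the point $\kappa_{a'}$. In any group action, the elements that send one given point to another form a coset of the stabiliser of the first. This is the content of the main theorem.

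\begin{theorem}[Counterfactual Symmetry Group; \citealp{braun}]\label{thm:symmetry}
For each $a\in\sA$, the set
\[
G_a=\{M\in\Gamma: M_\#\nu_{a,v}=\nu_{a,v}\text{ for $P_V$-a.e.\ }v\}
\]
is a group under composition. For each $a'\neq a$,
\[
\{T^h_{a\to a'}: h\text{ is data consistent}\}=\{T^f_{a\to a'}M: M\in G_a\}=:T^f_{a\to a'}G_a .
\]
\end{theorem}

The counterfactuals of $y$ that the data allow are thus the images under $T^f_{a\to a'}$ of the orbit $G_a\cdot y=\{M(y):M\in G_a\}$. The next two propositions give conditions for this set to be a single point and to be the whole space. An \emph{atom} is a value $v$ with $P(V=v)>0$.

\begin{proposition}[Point identification]\label{pro:point}
Suppose that for every $u\in\R^d$ there are atoms $v_0,\dots,v_d$ such that each $\mu_{v_j}$ has a $C^1$ density $p_{v_j}$ on $\R^d$ and
\[
\det\begin{pmatrix}p_{v_0}(u)&Dp_{v_0}(u)\\ \vdots&\vdots\\ p_{v_d}(u)&Dp_{v_d}(u)\end{pmatrix}\neq0 .
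\]
Then $G_a=\{\id\}$ for every $a$.
\end{proposition}

\citet{braun} require one list of atoms to work for all $u$. Here the list may depend on $u$, as it may in the condition of \citet{nasr}.

\begin{proposition}[No heterogeneity; \citealp{braun}]\label{pro:none}
Suppose that $U\indep V$, that $d\ge2$, and that $\nu_a$ has a smooth density without zeros. Then $T^f_{a\to a'}(G_a\cdot y)=\R^d$ for every $a'$ and $y$.
\end{proposition}

\section{Testability of Structural Assumptions}\label{sec:testability}

Theorem~\ref{thm:symmetry} concerns one pair of treatments, whereas a hypothesised outcome function specifies maps for all pairs at once. Our proof already covers this case, because Lemma~\ref{lem:abduction} is a statement about the whole family $h$.

\begin{theorem}[Testability; \citealp{braun}]\label{thm:testability}
For $h\in\Gamma^{\sA}$,
\[
h\text{ is data consistent}\iff h_A^{-1}(Y)\indep A\mid V\iff T^h_{a\to a'}\in T^f_{a\to a'}G_a\ \text{ for all }a,a'.
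\]
\end{theorem}

To assess a test of this CI, \citet{braun} rotate the latent in one arm and record which angles are rejected. The data-consistent angles, if there are any, again form a coset, which explains their next result.

\begin{proposition}[Resolution along rotations; \citealp{braun}]\label{pro:rotation}
Take $d=2$, $h\in\Gamma^{\sA}$ and two treatments $a\ne a'$. Obtain $h^\theta$ from $h$ by replacing $h_{a'}$ with $h_{a'}R_\theta$, where $R_\theta$ is rotation by $\theta$. If the angles for which $h^\theta$ is data consistent all lie in an arc shorter than $180^\circ$, then there is at most one of them.
\end{proposition}

\section{Discussion}

The proof shows what each assumption is for. Invertibility makes abduction possible. Overlap puts the kernels of all arms into one space. The absence of a direct effect of $V$ on $Y$ means that a single group element acts on all strata together. Differentiability plays no part in Theorems~\ref{thm:symmetry} and~\ref{thm:testability}, whose proofs apply unchanged to any group $\Gamma$ of bimeasurable bijections of a standard Borel outcome space.

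Proposition~\ref{pro:point}, in contrast, depends on the topology of the outcome space. Let $p_0$ be the standard normal density on $\R^2$, and let $p_1\propto p_0e^{(u_1^2-u_2^2)/4}$ and $p_2\propto p_0e^{u_1u_2/2}$. Their determinant is $p_0p_1p_2\|u\|^2/4$. The hypothesis therefore holds throughout the connected space $\R^2\setminus\{0\}$, and yet $u\mapsto-u$ preserves all three distributions. Any proof of the proposition must use a global property of $\R^d$ beyond connectedness. In ours, this happens only in Lemma~\ref{lem:free}.

\appendix

\section{Proofs}

\subsection{Symmetry Group}

\subsubsection{Lemma~\ref{lem:abduction}: Abduction}\label{app:abduction}

\begin{proof}
In an SCM with outcome function $h$, the latent equals $Z=h_A^{-1}(Y)$. Since (b) depends only on the law of $(V,A,Y)$, (a) implies (b). Conversely, replace $(f,U)$ by $(h,Z)$ in the true SCM. As $h_A(Z)=Y$, the variables $(V,A,Y)$ are unchanged, and the only part of Assumption~\ref{ass} left to check is (b). Finally, the kernel of $Z$ in arm $a$ is $h_a^{-1}\cdot\kappa_a$, so (b) and (c) say the same thing.
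\end{proof}

\subsubsection{Theorem~\ref{thm:symmetry}: Symmetry Group}\label{app:symmetry}

\begin{proof}
The set $G_a$ is the stabiliser of $\kappa_a$, so it is a group. Lemma~\ref{lem:abduction}(c) for the true $f$ gives $\kappa_{a'}=T^f_{a\to a'}\cdot\kappa_a$. Hence, for any $h\in\Gamma^{\sA}$ and any $a,a'$,
\begin{equation}\label{eq:coset}
h_a^{-1}\cdot\kappa_a=h_{a'}^{-1}\cdot\kappa_{a'}
\iff T^h_{a\to a'}\cdot\kappa_a=T^f_{a\to a'}\cdot\kappa_a
\iff T^h_{a\to a'}\in T^f_{a\to a'}G_a .
\end{equation}
By (c), every data-consistent map thus lies in the coset. Conversely, let $M\in G_a$ and $a'\neq a$. Replacing $f_a$ by $M^{-1}f_a$ leaves $f_a^{-1}\cdot\kappa_a$ unchanged, so (c) still holds, and the counterfactual map becomes $T^f_{a\to a'}M$.
\end{proof}

\begin{remark}
The latent $Z$ may depend on $U_A$, which the definition of an SCM in \citet{braun} permits. Nothing is lost if one insists on a function of $U$ alone. For a fixed $a$, the latent $h_a^{-1}f_a(U)$ is independent of $A$ given $V$ and has kernel $h_a^{-1}\cdot\kappa_a$. Under (c), each $h_b$ sends this kernel to $\kappa_b$, so this latent also yields the true law of $(V,A,Y)$.
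\end{remark}

\subsubsection{Proposition~\ref{pro:point}: Point identification}

We first prove the topological fact that is needed. A group acts \emph{freely} if no element other than the identity has a fixed point. Besides the long exact homology sequence and $H_k(\R^d)=0$ for $k\ge1$, we use three textbook results, with integer coefficients throughout \citep{hatcher}.
\begin{itemize}[nosep]
\item If a finite group $F$ of homeomorphisms acts freely on $\R^d$, then $Q=\R^d/F$ is a connected $d$-manifold covered by $\R^d$, with $\pi_1(Q)\cong F$. The lifts of each singular simplex of $Q$ form one $F$-orbit (Section~1.3).
\item For a path-connected space, $H_1$ is the abelianisation of $\pi_1$ (Theorem~2A.1).
\item A connected $d$-manifold has $H_k=0$ for $k>d$ (Theorem~3.26 and Proposition~3.29).
\end{itemize}

\begin{lemma}[Smith]\label{lem:free}
If a cyclic group of homeomorphisms of finite order $n$ acts freely on $\R^d$, then $n=1$.
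\end{lemma}

\begin{proof}
Let $S$ be a generator, $Q$ the quotient, and $C$ the singular chain complex of $\R^d$. Consider the chain maps $\tau=1-S$ and $\sigma=1+S+\dots+S^{n-1}$. The singular simplices fall into orbits of length $n$. On the span of one orbit, both $\ker\sigma$ and $\operatorname{im}\tau$ consist of the chains whose coefficients sum to zero, and both $\ker\tau$ and $\operatorname{im}\sigma$ consist of those whose coefficients are all equal. This gives exact sequences
\[
0\to\tau C\to C\xrightarrow{\ \sigma\ }\sigma C\to0,
\qquad
0\to\sigma C\to C\xrightarrow{\ \tau\ }\tau C\to0 .
\]
Since $C$ has no homology in positive degrees, $H_{k+2}(\sigma C)\cong H_{k+1}(\tau C)\cong H_k(\sigma C)$ for $k\ge1$. Now $\sigma C\cong C/\tau C$, which has one generator per orbit and is the singular chain complex of $Q$. Therefore $\mathbb{Z}/n\mathbb{Z}\cong H_1(Q)\cong H_{2d+1}(Q)=0$.
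\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:point}]
The group $F=f_a^{-1}G_af_a$ is the stabiliser of $f_a^{-1}\cdot\kappa_a=(\mu_v)_v$, so it preserves $\mu_v$ for every atom $v$. We show that $F$ acts freely and is finite. Lemma~\ref{lem:free}, applied to its cyclic subgroups, then makes $F$ and $G_a$ trivial.

Fix $u_0$ and atoms that satisfy the hypothesis there. Put $p=(p_{v_0},\dots,p_{v_d})^\top$ and $q=\sum_jp_{v_j}$. The vectors $p,\partial_1p,\dots,\partial_dp$ are linearly independent at $u_0$. Hence $q(u_0)>0$, and the partial derivatives
\[
\partial_ir=\frac{1}{q}\,\partial_ip-\frac{\partial_iq}{q^2}\,p
\]
of $r=p/q$ are linearly independent at $u_0$. By the inverse function theorem, $u_0$ has an open neighbourhood $N$ on which $q>0$ and $r$ is injective.

For $S\in F$, change of variables gives $p(u)=p(S(u))\,|\det DS(u)|$ almost everywhere, and thus everywhere by continuity. The scalar factor cancels in $r$, so
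\begin{equation}\label{eq:return}
u\in N\ \text{ and }\ S(u)\in N\quad\Longrightarrow\quad S(u)=u .
\end{equation}
The fixed points of $S$ in $N$ therefore form the open set $N\cap S^{-1}(N)$. As $u_0$ was arbitrary, the fixed point set of $S$ is open. It is also closed, so it is empty unless $S=\id$. Thus $F$ acts freely.

By \eqref{eq:return} again, the sets $S(N)$ for $S\in F$ are pairwise disjoint. They all have the same positive mass under the finite $F$-invariant measure $q(u)\,\mathrm{d}u$, so $F$ is finite.
\end{proof}

\subsubsection{Proposition~\ref{pro:none}: No heterogeneity}

\begin{proof}
Here $\nu_{a,v}=\nu_a$ for $P_V$-a.e.\ $v$. Since $T^f_{a\to a'}$ is onto, it suffices to move $y$ to any $z\ne y$ by a diffeomorphism preserving $\nu_a$. Choose orthonormal coordinates with $y=0$ and $z=\ell e_1$, where $\ell>0$, and let $p$ be the density of $\nu_a$. Take a smooth compactly supported function $\psi$ that equals $x_2$ near the segment $[y,z]$, and put
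\[
X=\frac1p\,(\partial_2\psi,\,-\partial_1\psi,\,0,\dots,0).
\]
This field is smooth and compactly supported, so its flow consists of diffeomorphisms of $\R^d$. They preserve $\nu_a$ because $\operatorname{div}(pX)=0$. On the segment $X=e_1/p$, so the flow carries $y$ to $z$ in time $\int_0^\ell p(se_1)\,\mathrm{d}s$.
\end{proof}

\subsection{Testability}

\subsubsection{Theorem~\ref{thm:testability}: Testability}

\begin{proof}
The first two conditions are (a) and (b) of Lemma~\ref{lem:abduction}. By \eqref{eq:coset}, the third is (c).
\end{proof}

\subsubsection{Proposition~\ref{pro:rotation}: Resolution along rotations}

\begin{proof}
Suppose that $h^{\theta_0}$ is data consistent, and put $\lambda=h_a^{-1}\cdot\kappa_a$. Only arm $a'$ varies with $\theta$, so by Lemma~\ref{lem:abduction}(c), $h^\theta$ is data consistent exactly when $R_\theta\cdot\lambda=h_{a'}^{-1}\cdot\kappa_{a'}$. These angles form the coset $\theta_0+\Lambda$ of the subgroup $\Lambda=\{\alpha:R_\alpha\cdot\lambda=\lambda\}$ of the circle. If $\Lambda$ is non-trivial, it contains some $\alpha$ with $0<\alpha\le180^\circ$. The angles $\theta_0+k\alpha$, $k\in\mathbb{Z}$, then meet every arc longer than $180^\circ$, including the complement of the given arc. This is excluded, so $\Lambda$ is trivial.
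\end{proof}

\end{document}
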